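\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ot}{\widetilde O}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}

\begin{document}
\title{Minimax Optimal Learning of Markov Decision Processes\\ without a Q-table}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Reinforcement Learning (RL) algorithms known to have optimal sample complexity store at least one number for every state-action pair. In this paper, we show that this storage is unnecessary. We propose an algorithm which, given a simulator of a Markov Decision Process (MDP) with $S$ states and $A$ actions, stores $\Ot(S)$ numbers and performs $\Ot(1)$ amortized operations per sample. For any fixed $\kappa>0$, it finds an $\varepsilon$-optimal policy of a weakly communicating average reward MDP with bias span at most $H$ from $\Ot(SA[H/\varepsilon^2+(H/\varepsilon)^{1+\kappa}])$ samples. For a discounted MDP, it uses $\Ot(SA[(1-\gamma)^{-3}\varepsilon^{-2}+(1-\gamma)^{-1-\kappa}])$ samples. Up to logarithmic factors, the leading terms match the lower bounds for algorithms with unlimited storage, while the storage is that of a single policy. No structure of the optimal policy is required. We also show that knowing the optimal policy to be of threshold type does not by itself reduce the minimax sample complexity.
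\end{abstract}

\section{Introduction}
A Markov Decision Process (MDP) \cite{puterman} describes a stochastic system whose transitions and rewards are influenced by the actions of a controller. If the transition probabilities are known, Dynamic Programming (DP) yields an optimal policy. Otherwise, Reinforcement Learning (RL) can be used to find a good policy from sampled transitions. An RL algorithm consumes three resources: samples, storage and computation.

Consider an MDP with $S$ states and $A$ actions. Model-based algorithms store an estimated transition kernel, which has up to $S^2A$ entries. Q-learning and its refinements store a table with $SA$ entries. The desired output, however, is a list of only $S$ actions. Roy, Borkar, Karandikar and Chaporkar \cite{roy} showed how to work at this smaller scale in a queuing model whose optimal policy is of threshold type. Their Structure-Aware Learning (SAL) algorithm, extended to several thresholds in \cite{roy2}, uses $O(S)$ storage and $O(1)$ computation per step. Its guarantee is asymptotic, and it converges faster than Q-learning in simulations. Their work leads to two questions. Are small storage, cheap updates and fast convergence possible together only under structural assumptions? Does an algorithm which cannot store a Q-table have to pay in samples?

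The optimal number of samples is known when a simulator is available. Up to logarithmic factors, it is $SA(1-\gamma)^{-3}\varepsilon^{-2}$ for discount factor $\gamma$ \cite{azar,sidford,li}. For the average reward it is $SAH/\varepsilon^2$, where $H$ bounds the span of the optimal bias \cite{wang,zc24}. Attaining these rates with storage of order $S$ meets a basic obstacle. The budget allows only polylogarithmically many inspections of each action at full accuracy. Value iteration needs about $1/(1-\gamma)$ or $H/\varepsilon$ iterations, and the best action can change in each of them. Optimal algorithms therefore measure every action accurately and remember the result. With storage of order $S$, almost all measurements must be forgotten.

In this paper, we answer both questions in the negative. We propose a Hierarchically Cached Value Iteration (HCVI) algorithm which applies to every discounted MDP and every weakly communicating average reward MDP. It uses $\Ot(S)$ storage and $\Ot(1)$ amortized computation per sample, and the leading term of its sample complexity is minimax optimal (Theorems \ref{thm:disc} and \ref{thm:avg}). The leading term dominates unless the required accuracy is within an arbitrarily small power of the horizon of being trivial. We also prove that the promise of a threshold structure does not lower the minimax sample complexity (Theorem \ref{thm:lb}).

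Several works reduce the storage from $S^2A$ to $SA$. For discounted problems, variance reduction achieves this at the optimal rate \cite{sidford,wainwright,jin}. For the average reward, the algorithms of \cite{zhangxie,lee} have leading term $SAH^2/\varepsilon^2$, and Zurek and Chen \cite{zc26} have recently reached the optimal rate. Our result improves the storage of all these algorithms by a factor of $A$, up to logarithms. The closest work with storage $O(S)$ is that of Zeng, Feng and Yin \cite{zeng}, whose bound is $\Ot(SA(1-\gamma)^{-5}\varepsilon^{-2})$. For a single state, optimal sample complexity is possible while storing a single arm \cite{assadiwang}, but there the ranking of the actions never changes. To our knowledge, no earlier algorithm for general MDPs attains the minimax rate with $o(SA)$ storage.

We borrow the following ideas. Monotone iteration with lower confidence bounds is from \cite{sidford}, and the estimation of successive increments is as in \cite{jin}. Sampling constraints and doubling the weights of violated ones is Clarkson's method \cite{clarkson}. Its weights are recomputed from stored solutions in \cite{akz}, and it is stopped early to obtain an approximation in \cite{assadi}. A hierarchy of learners, each reducing the error of the one below, is used for the experts problem in \cite{peng}. Our contribution is a recursion in which every level of reweighting also advances the value iteration, together with a concave correction of the iterates that absorbs the sampling variance.

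Section \ref{sec:model} gives the model, and Section \ref{sec:struct} establishes two properties of approximate solutions of the DP equation. The algorithm and its guarantees appear in Section \ref{sec:alg}, and its storage and computation are counted in Section \ref{sec:complexity}. Section \ref{sec:lb} treats threshold policies. Extensions and conclusions follow in Sections \ref{sec:ext} and \ref{sec:conc}.

\section{System Model \& Problem Formulation}\label{sec:model}
The state space $\cS$ has $S$ elements and the action space $\cA$ has $A$ elements. A state-action pair is written $i=(s_i,a_i)$. On input $i$, the simulator returns a fresh independent \emph{sample} $(\tilde r,s')$. The reward $\tilde r\in[0,1]$ has mean $r_i$, and the next state $s'$ has distribution $P_i$. Both $r_i$ and $P_i$ are unknown.

For $V\in\mathbb R^{\cS}$, let $P_iV=\mathbb E V(s')$, $P_i[V;V>t]=\mathbb E[V(s')\mathbf 1\{V(s')>t\}]$ and $\spn(V)=\max V-\min V$. Inequalities and scalar functions act on vectors coordinatewise, and $x^+=\max\{x,0\}$.

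For the average reward problem we make the following assumption.
\begin{assumption}\label{ass}
The DP equation
\begin{equation}\label{eq:dp}
\rho^*+\phi(s)=\max_{i:s_i=s}\,[r_i+P_i\phi],\qquad s\in\cS,
\end{equation}
has a solution $(\rho^*,\phi)$ with $\spn(\phi)\le H$, where $H\ge1$ is known.
\end{assumption}
A solution exists in every weakly communicating MDP \cite{puterman}, and $\rho^*$ is the optimal average reward. A policy $\pi:\cS\to\cA$ is $\varepsilon$-optimal if its average reward is at least $\rho^*-\varepsilon$ from every initial state.

For the discounted problem, let $\gamma\in[1/2,1)$ and $\alpha=1-\gamma$. Let $V^\pi$ be the value function of $\pi$ and $V^*$ the optimal value function. Here $\pi$ is $\varepsilon$-optimal if $V^\pi\ge V^*-\varepsilon$. Define
\begin{equation*}
q_i(V)=r_i+\gamma P_iV,\qquad e_i(V)=q_i(V)-V(s_i),\qquad \sigma_i(V)^2=\operatorname{Var}\big(\tilde r+\gamma V(s')\big).
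\end{equation*}
We call $e_i(V)$ the \emph{residual} of $i$. It is affine in $V$.

As is customary, storage counts real numbers and indices, and computation counts elementary operations on them. The notation $\Ot$ hides a polylogarithmic factor in the problem parameters, whose degree and constant depend on a fixed $\kappa\in(0,1]$.

\section{Structure of Approximate Solutions}\label{sec:struct}
Fix an optimal policy $\pi^*$ of the discounted problem. For a function $f$ on pairs and a state $x$, let
\begin{equation*}
\langle f\rangle_x=\alpha\,\mathbb E\sum_{n\ge0}\gamma^nf(i_n),
\end{equation*}
where $i_0,i_1,\ldots$ are the pairs visited by $\pi^*$ from $x$. The first lemma shows that the residuals control both the error and the noise. Its second part is a version of the total variance bounds in \cite{azar,zc24}.

\begin{lemma}\label{lem:occ}
Let $0\le V\le1/\alpha$ and $x\in\cS$. Then $V^*(x)-V(x)=\langle e(V)\rangle_x/\alpha$. If $\langle e(V)^+\rangle_x\le1$, then $\langle\sigma(V)\rangle_x\le4\sqrt{1+\spn(V)}$.
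\end{lemma}
\begin{proof}
See Appendix \ref{app:occ}.
\end{proof}

The second lemma shows that bending an increment $D\ge0$ by a concave function lowers the residual of each pair under which $D$ fluctuates. We measure the fluctuation by
\begin{equation*}
\chi_i(D)=P_i\left[\frac{(D-P_iD)^2}{D+P_iD}\right],\qquad\text{with }0/0=0.
\end{equation*}
Given $R>0$ and $\iota\ge1$, put
\begin{equation}\label{eq:psi}
\nu=R\exp(-\iota),\qquad\lambda=\frac1{128\iota},\qquad\psi(x)=x-\frac1{16\iota}\int_0^x\log\Big(1+\frac y\nu\Big)dy.
\end{equation}
On $[0,R]$, the function $\psi$ is concave, with $\psi(0)=0$ and $7/8\le\psi'\le1$.

\begin{lemma}\label{lem:bend}
For all vectors $Y$ and $0\le D\le R$, all pairs $i$ and all $d\in\mathbb R$,
\begin{equation*}
e_i(Y+\psi(D))-d\le\big(e_i(Y+D)-d\big)^++\tfrac18\big(e_i(Y)-d\big)^+-2\lambda\chi_i(D)+\nu.
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:bend}.
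\end{proof}

\section{Hierarchically Cached RL Algorithm}\label{sec:alg}
We describe the algorithm for the discounted problem. It is given numbers $H$, $\varepsilon$ and $\delta$ such that
\begin{equation}\label{eq:input}
\max\{1,\spn(V^*)\}\le H\le1/\alpha,\qquad0<\varepsilon\le H,\qquad0<\delta<1.
\end{equation}
The choice $H=1/\alpha$ is always valid.

\subsection{Caching Framework}
Value iteration is applied only to a \emph{cache} of $\Ot(S)$ pairs. By Lemma \ref{lem:occ}, it suffices that some average of the iterates has small residuals. A pair may therefore have a large residual occasionally, provided that this does not happen often.

The iterations are the leaves of a tree in which every internal node has $c$ children. Before running a child, a node scans all pairs and caches a random selection, favoring those which had large residuals at its earlier children. We show that every pair then has a large residual at only logarithmically many children. Averaging over the children thus divides the residuals by a factor $b$ which is not much smaller than $c$. One level down, scans are $c$ times as frequent, so at equal total cost they are $\sqrt c$ times less accurate. Since $b$ is much larger than $\sqrt c$, the final accuracy is determined by the scans at the root.

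\paragraph{Parameters.}
With a sufficiently large constant $C_\kappa$, let
\begin{equation*}
\iota=\Big\lceil C_\kappa\log\frac{2SA}{\alpha^2\varepsilon\delta}\Big\rceil,\quad b=\iota^{\lceil6/\kappa\rceil},\quad g=b\iota^2,\quad c=b\iota^3,\quad L=1+\Big\lceil\log_b\frac{160}\alpha\Big\rceil,\quad J=8c\iota S.
\end{equation*}
We use throughout that $b\ge\iota^6$ and that $\iota$ exceeds any given constant. Child $k$ receives the weight $p_k=g^{-1}(1-1/g)^{k-1}$. The remaining weight is $\omega=1-\sum_{k=1}^cp_k=(1-1/g)^c$.

The algorithm runs in phases, each of which halves a bound $R$ on the error. A phase uses $\nu,\lambda,\psi$ from (\ref{eq:psi}) and, for heights $0\le h\le L$,
\begin{equation}\label{eq:xi}
w=2(H+R),\qquad\xi^{-2}=\frac{\iota w}{(\alpha R)^2}+\frac{b^2c^Lw}R,\qquad\xi_h^2=c^{L-h}\xi^2,\qquad\tau_h=b^{1-h}R.
\end{equation}
Since $b^L\le160b^2/\alpha$, we have $b^{2L}\le\exp(\iota)$. The definitions therefore give
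\begin{equation}\label{eq:facts}
\xi_h^2R\le\xi_h^2w\le b^{-h-2}R,\qquad4^L\nu\le b^{-L}R,\qquad\omega R\le\nu.
\end{equation}

\paragraph{Estimates.}
We use one concentration result.
\begin{proposition}\label{prop:mp}
Let a random variable with mean $m$ and standard deviation $\sigma$ take values in an interval of length $v$. Let $\hat m$ and $\hat\sigma$ be the sample mean and sample standard deviation of $n=\lceil4\iota/\zeta^2\rceil$ independent copies, where $0<\zeta\le1$. With probability at least $1-4\exp(-\iota)$,
\begin{equation}\label{eq:mp}
|\hat m-m|\le\zeta\sigma+\zeta^2v,\qquad|\hat\sigma-\sigma|\le\zeta v.
\end{equation}
\end{proposition}
\begin{proof}
By \cite[Theorems 3 and 10]{maurer}, with this probability $|\hat m-m|\le\sigma\sqrt{2\iota/n}+v\iota/(3n)$ and $|\hat\sigma-\sigma|\le v\sqrt{2\iota/(n-1)}$.
\end{proof}
We call $\zeta$ the \emph{precision} and $\ell=\hat m-\zeta\hat\sigma-2\zeta^2v$ the \emph{lower estimate} of $m$. Under (\ref{eq:mp}),
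\begin{equation}\label{eq:lcb}
0\le m-\ell\le2\zeta\sigma+4\zeta^2v.
\end{equation}
Lower estimates of $q_i(V)$ use $v=w$.

For $0\le D\le R$, we compute the lower estimate of $P_i\min\{D,v\}$ for each $v\in\{2^{-j}R:0\le j\le2\iota\}$. The largest of these is the \emph{increment estimate} $\widehat{P_iD}$.
\begin{lemma}\label{lem:inc}
If (\ref{eq:mp}) holds for each of these estimates, then for every $t\ge P_iD$,
\begin{equation*}
0\le P_iD-\widehat{P_iD}\le\lambda\chi_i(D)+P_i[D;D>t]+\iota^2\zeta^2(t+\nu).
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:inc}.
\end{proof}

\paragraph{Scans.}
Consider a node of height $h$ with input $Z_0$, whose children return $Z_1,Z_2,\ldots$. Define
\begin{equation}\label{eq:score}
\begin{aligned}
f_j(i)&=e_i(Z_j)-\tfrac14e_i(Z_{j-1})^+,&\theta_j(i)&=2\xi_h\big[\sigma_i(Z_{j-1})+\sigma_i(Z_j)\big]+6\tau_h,\\
u_j(i)&=\min\big\{1,(f_j(i)/\theta_j(i)-1)^+\big\},\qquad&F_k(i)&=2^{u_1(i)+\cdots+u_{k-1}(i)}.
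\end{aligned}
\end{equation}
The \emph{scan} before child $k$ goes through the pairs one at a time. For pair $i$, it estimates the means $q_i(Z_j)$ and the standard deviations $\sigma_i(Z_j)$, $j<k$, from fresh samples at precision $\xi_h/(5c)$. Substituting them into (\ref{eq:score}) gives a weight $\hat F_k(i)$.

The pair then receives an independent exponential key of rate $\hat F_k(i)$, and only the $J$ pairs with the smallest keys are kept. This draws $J$ pairs without replacement in proportion to $\hat F_k$ \cite{es}. If $SA\le J$, all pairs are kept. Nothing is remembered about the discarded pairs.

\subsection{RL Algorithm}
Algorithm \ref{algo} maintains a global vector $U$ and a global policy $\pi$. A cache $\cC$ is a list of entries $(i,\ell)$, where $\ell$ is meant to be a lower bound on $q_i(Y)$ for the input $Y$ of the call. If an increment $D_k$ leaves $[0,R]^{\cS}$, the algorithm stops and returns $\pi$. This does not occur on the event used in the analysis.

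\begin{algorithm}[ht]
\caption{HCVI algorithm}\label{algo}
\begin{algorithmic}[1]
\State $U\gets0$, $Y\gets0$, $R\gets1/\alpha$, and let $\pi$ be arbitrary.
\While{$R>\varepsilon$}
\State $Y\gets\textsc{Improve}(L,Y,\emptyset)$, then $R\gets R/2$.
\EndWhile
\State \Return $\pi$.
\Statex
\Procedure{Improve}{$h,Y,\cC$}
\If{$h=0$}
\State For each $(i,\ell)\in\cC$: if $\ell>U(s_i)$, set $U(s_i)\gets\ell$ and $\pi(s_i)\gets a_i$.
\State \Return a copy of $U$.
\EndIf
\State $Z_0\gets Y$, $D_0\gets0$.
\For{$k=1,\ldots,c$}
\State $\cC'\gets\{(i,\ell+\gamma\widehat{P_iD_{k-1}}):(i,\ell)\in\cC\}$, with fresh estimates at precision $\xi_h$.\label{line:inherit}
\State Scan all pairs, and draw $J$ of them in proportion to $\hat F_k$.
\State Add each drawn $i$ to $\cC'$, with a fresh lower estimate of $q_i(Z_{k-1})$ at precision $\xi_h$.\label{line:new}
\State $Z_k\gets\textsc{Improve}(h-1,Z_{k-1},\cC')$, $D_k\gets Z_k-Y$.
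\EndFor
\State \Return $Z=Y+\sum_{k=1}^cp_k\psi(D_k)$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:disc}
Fix $\kappa\in(0,1]$ and suppose that (\ref{eq:input}) holds. With probability at least $1-\delta$, Algorithm \ref{algo} ends with
\begin{equation}\label{eq:final}
V^*(s)-\varepsilon\le U(s)\le q_{(s,\pi(s))}(U)\qquad\text{for all }s\in\cS,
\end{equation}
and hence $V^\pi\ge V^*-\varepsilon$. It uses $\Ot(S)$ storage. Its numbers of samples and of operations are both
\begin{equation*}
\Ot\left(SA\left[\frac H{(1-\gamma)^2\varepsilon^2}+\frac1{(1-\gamma)^{1+\kappa}}\right]\right).
\end{equation*}
\end{theorem}
\begin{proof}
Correctness is proved in Appendix \ref{app:main}. The resources are counted in Section \ref{sec:complexity}.
\end{proof}

With $H=1/(1-\gamma)$, the bound is the minimax rate $\Ot(SA(1-\gamma)^{-3}\varepsilon^{-2})$ for all $\varepsilon\le(1-\gamma)^{-1+\kappa/2}$. The average reward result follows by the usual discounted approximation \cite{wang,zc24}.

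\begin{theorem}\label{thm:avg}
Fix $\kappa\in(0,1]$. Under Assumption \ref{ass}, for all $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, an $\varepsilon$-optimal policy for the average reward can be found with probability at least $1-\delta$ using $\Ot(S)$ storage and
\begin{equation*}
\Ot\left(SA\left[\frac H{\varepsilon^2}+\Big(\frac H\varepsilon\Big)^{1+\kappa}\right]\right)
\end{equation*}
samples and operations.
\end{theorem}
\begin{proof}
Take $\alpha=\varepsilon/(2H)$ and normalize $0\le\phi\le H$. By (\ref{eq:dp}), the discounted DP operator does not increase $\rho^*/\alpha+\phi$ and does not decrease $\rho^*/\alpha+\phi-H$. Hence $V^*$ lies between these two vectors, and $\spn(V^*)\le2H\le1/\alpha$.

Apply Theorem \ref{thm:disc} with span bound $2H$ and accuracy $H$. Then $U\ge\rho^*/\alpha-2H$. For $i=(s,\pi(s))$, (\ref{eq:final}) gives
\begin{equation*}
r_i+P_iU-U(s)\ge\alpha P_iU\ge\rho^*-\varepsilon.
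\end{equation*}
Summing expectations along a trajectory of $\pi$ shows that its average reward is at least $\rho^*-\varepsilon$ from every state.
\end{proof}

\begin{remark}
For $\kappa<1$, the bound in Theorem \ref{thm:avg} is the minimax rate $\Ot(SAH/\varepsilon^2)$ whenever $\varepsilon\le H^{-\kappa/(1-\kappa)}$. For larger $\varepsilon$ it exceeds this rate by at most a factor $H^\kappa$. The hidden factors are $\iota^{O(1/\kappa)}$ and have not been optimized. The theorems concern the order of the resources, and we make no claim about performance at practical problem sizes.
\end{remark}

\section{Computational and Storage Complexity}\label{sec:complexity}
At most $L+1$ calls are active at a time. Each holds $O(c)$ vectors of length $S$ and caches with at most $LJ$ entries. A scan needs a heap of size $J$ and $O(c)$ running sums. The storage is therefore $O(LcS+L^2J)=\Ot(S)$.

No algorithm which holds its output in memory can do substantially better. Consider a deterministic cycle with reward $1$ for one unknown action in each state, and reward $0$ otherwise. A $1/4$-optimal policy must be correct in three quarters of the states, which takes $\Omega(S\log A)$ bits.

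A call of height $h\ge1$ performs $c$ scans and estimates at most $cLJ$ cache entries. It thus draws $\Ot(SA\xi_h^{-2})$ samples, not counting its children. A phase contains $c^{L-h}$ such calls, and $c^{L-h}\xi_h^{-2}=\xi^{-2}$. Hence a phase draws $\Ot(SA\xi^{-2})$ samples.

There are at most $\iota$ phases, and each has $R>\varepsilon$. Since $\varepsilon\le H$, we get $w/R\le4H/\varepsilon$. Also $c\le b^{1+\kappa/2}$, so that $c^L=\Ot(\alpha^{-1-\kappa/2})$. By (\ref{eq:xi}),
\begin{equation*}
\xi^{-2}=\Ot\Big(\frac H{\alpha^2\varepsilon^2}+\frac H{\alpha^{1+\kappa/2}\varepsilon}\Big),\qquad\text{and}\qquad\frac H{\alpha^{1+\kappa/2}\varepsilon}\le\frac H{\alpha^2\varepsilon^2}+\frac H{\alpha^\kappa}\le\frac H{\alpha^2\varepsilon^2}+\frac1{\alpha^{1+\kappa}}.
\end{equation*}
This proves the sample bound in Theorem \ref{thm:disc}. Each sample is processed in $\Ot(1)$ operations. Each of the at most $2c^L\le2\xi^{-2}$ calls of a phase needs $\Ot(S)$ further operations, so the same bound holds for the computation. Table \ref{table} gives a comparison.

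\begin{table}[ht]
\centering
\caption{Storage and leading term of the sample complexity, up to logarithmic factors.}\label{table}
\smallskip
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Criterion}&\textbf{Algorithm}&\textbf{Storage}&\textbf{Samples}\\\hline
Discounted&Model-based \cite{azar,li}&$S^2A$&$SA(1-\gamma)^{-3}\varepsilon^{-2}$\\
&Variance reduction \cite{sidford,wainwright,jin}&$SA$&$SA(1-\gamma)^{-3}\varepsilon^{-2}$\\
&AsyncQVI \cite{zeng}&$S$&$SA(1-\gamma)^{-5}\varepsilon^{-2}$\\
&\textbf{HCVI}&$S$&$SA(1-\gamma)^{-3}\varepsilon^{-2}$\\\hline
Average&SAL \cite{roy} (threshold model)&$S$&asymptotic guarantee\\
&Model-based \cite{zc24}&$S^2A$&$SAH\varepsilon^{-2}$\\
&Anchoring \cite{lee}&$SA$&$SAH^2\varepsilon^{-2}$\\
&Model-free \cite{zc26}&$SA$&$SAH\varepsilon^{-2}$\\
&\textbf{HCVI}&$S$&$SAH\varepsilon^{-2}$\\\hline
\end{tabular}
\end{table}

\section{Comparison with Structure-aware Learning}\label{sec:lb}
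With two actions, a threshold structure reduces the number of candidate policies from $2^S$ to $S+1$. The next theorem shows that this reduction alone saves no samples in the worst case. Its construction adapts those of \cite{jaksch,wang}.

\begin{theorem}\label{thm:lb}
Let $S\ge16$ be a power of two, $A\ge2$, $H\ge3\log_2S$ and $\varepsilon\le1/48$. There is a family of unichain MDPs with states $\{1,\ldots,S\}$ and actions $\{1,\ldots,A\}$, satisfying Assumption \ref{ass}, with the following properties.
\begin{enumerate}
\item In each of them, the maximum in (\ref{eq:dp}) is attained at all states by a nondecreasing policy with at most two thresholds, and with at most one if $A=2$.
\item Any algorithm which returns an $\varepsilon$-optimal policy with probability at least $2/3$ on each of them needs $\Omega(SAH/\varepsilon^2)$ samples, regardless of its storage.
\end{enumerate}
\end{theorem}
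\begin{proof}
See Appendix \ref{app:lb}.
\end{proof}
An improvement on the leading term of Theorem \ref{thm:avg} beyond logarithms must therefore use more than the threshold form of the optimal policy. Knowledge of the dynamics, as in the queuing model of \cite{roy}, is not covered by this lower bound.

\section{Possible Extensions}\label{sec:ext}
The simulator can be replaced by a single controlled trajectory if, under every policy and from every state, each state is next visited within expected time $t_{\rm hit}$. In one round of a call, the requests at a state consist of $\Ot(A)$ estimates, each based on at most some number $n\ge\iota$ of samples. The state can serve them in turn whenever it is visited, using $\Ot(1)$ running sums. Each block of $2t_{\rm hit}$ steps visits it with conditional probability at least $1/2$. All requests are therefore served in $\Ot(t_{\rm hit}An)$ steps with high probability. The storage remains $\Ot(S)$, and $t_{\rm hit}$ replaces $S$ in the sample bounds.

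We leave two questions open. The first is whether $\kappa$ can be taken to be zero. The second is whether minimax optimal regret is possible with $\Ot(S)$ storage when the learner must also explore a general weakly communicating MDP.

\section{Conclusions}\label{sec:conc}
We have shown that an MDP can be learned from a simulator at the minimax rate while storing little more than a policy and doing polylogarithmic work per sample. This holds for discounted rewards and for weakly communicating average reward problems. Up to logarithmic factors, the storage and computational savings sought by structure-aware learning are thus available without any structure, and they cost nothing in the leading term of the sample complexity.

\appendix
\section{Proof of Lemma \ref{lem:occ}}\label{app:occ}
For any vector $G$, telescoping gives $\langle G(s_i)-\gamma P_iG\rangle_x=\alpha G(x)$. Since $\langle r\rangle_x=\alpha V^*(x)$, the first claim follows. The same identity gives
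\begin{equation}\label{eq:tele}
\big|\langle P_iG-G(s_i)\rangle_x\big|=\alpha\big|\langle P_iG\rangle_x-G(x)\big|\le\alpha\spn(G).
\end{equation}
Let $z=\spn(V)\le1/\alpha$ and $G=V-\min V$. We have $P_iG-G(s_i)=e_i(V)-r_i+\alpha P_iV\le e_i(V)^++1$. By (\ref{eq:tele}), it follows that $\langle(G(s_i)-P_iG)^+\rangle_x\le2+\alpha z\le3$. Moreover,
\begin{equation*}
\operatorname{Var}_{P_i}(V)=P_iG^2-(P_iG)^2\le P_iG^2-G(s_i)^2+2z\big(G(s_i)-P_iG\big)^+.
\end{equation*}
Applying (\ref{eq:tele}) to $G^2$ yields $\langle\operatorname{Var}_{P_i}(V)\rangle_x\le\alpha z^2+6z\le7z$. Hence $\langle\sigma(V)\rangle_x\le\frac12+\sqrt{7z}\le4\sqrt{1+z}$.

\section{Proof of Lemma \ref{lem:bend}}\label{app:bend}
Let $m=P_iD$. Between $x$ and $m$, we have $\psi''\le-1/(16\iota(x+m+\nu))$. Also, since $|x-m|\le x+m$,
\begin{equation*}
\frac{(x-m)^2}{x+m+\nu}\ge\frac{(x-m)^2}{x+m}-\nu.
\end{equation*}
Taylor's formula at $m$ therefore gives $P_i\psi(D)\le\psi(m)-(\chi_i(D)-\nu)/(32\iota)$. Concavity and $\psi(0)=0$ give $\gamma\psi(m)\le\psi(\gamma m)$. As $\gamma\ge1/2$,
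\begin{equation*}
e_i(Y+\psi(D))\le e_i(Y)+\psi(\gamma m)-\psi(D(s_i))-2\lambda\chi_i(D)+\nu.
\end{equation*}
By the mean value theorem, for some $\beta\in[7/8,1]$,
\begin{equation*}
\psi(\gamma m)-\psi(D(s_i))=\beta\big(\gamma m-D(s_i)\big)=\beta\big(e_i(Y+D)-e_i(Y)\big).
\end{equation*}
Thus $e_i(Y+\psi(D))-d\le\beta(e_i(Y+D)-d)+(1-\beta)(e_i(Y)-d)-2\lambda\chi_i(D)+\nu$, which implies the claim.

\section{Proof of Lemma \ref{lem:inc}}\label{app:inc}
Let $m=P_iD$. By (\ref{eq:lcb}), each of the lower estimates is at most $m$. Let $v$ be the smallest truncation level with $v\ge\min\{t,R\}$. Then $m\le v\le2t+\nu$ and $P_i(D-v)^+\le P_i[D;D>t]$.

For all $x\ge0$, we have $(\min\{x,v\}-m)^2\le2v(x-m)^2/(x+m)$. For $x\le v$ this holds because $x+m\le2v$, and for $x\ge v$ the right side is nondecreasing in $x$. The variance of $\min\{D,v\}$ is therefore at most $2v\chi_i(D)$. By (\ref{eq:lcb}), the error of its lower estimate is at most
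\begin{equation*}
2\zeta\sqrt{2v\chi_i(D)}+4\zeta^2v\le\lambda\chi_i(D)+(2/\lambda+4)\zeta^2v\le\lambda\chi_i(D)+\iota^2\zeta^2(t+\nu).
\end{equation*}
Adding the truncation error completes the proof.

\section{Proof of Theorem \ref{thm:disc}}\label{app:main}
We first define the event on which the analysis takes place. An estimate \emph{fails} if its random variable has the prescribed range but (\ref{eq:mp}) is violated. Every estimate uses samples drawn after its vector has been determined. Its conditional probability of failure is therefore at most $4\exp(-\iota)$.

Next consider the draw before child $k$ in a call of height $h$. Let
\begin{equation*}
\mathcal G=Z_{k-1}+\tfrac14\tau_h\{0,1,\ldots,4b^{h-1}\}^{\cS},
\end{equation*}
so that $|\mathcal G|\le\exp(\iota S)$. For $G\in\mathcal G$, put
\begin{equation}\label{eq:BG}
B(G)=\big\{i:\ e_i(G)-\tfrac14e_i(Z_{k-1})^+>2\xi_h\sigma_i(Z_{k-1})+5\tau_h\big\}.
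\end{equation}
These sets are determined before the draw. The draw \emph{fails} if it misses some $B(G)$ which carries more than a fraction $1/(4c)$ of the total weight $\hat F_k$. Given the past and $\hat F_k$, this has probability at most $\exp(\iota S-J/(4c))\le\exp(-\iota)$.

The algorithm makes at most $SA\alpha^{-2}\iota^{O(1/\kappa)}$ estimates and draws. For large $C_\kappa$, none of them fails with probability at least $1-\delta$. The rest of the proof is deterministic on this event.

We show that the following holds at the start of every phase and at termination:
\begin{equation}\label{eq:inv}
0\le Y\le U,\qquad U(s)\le q_{(s,\pi(s))}(U)\ \ \forall s,\qquad\langle e(Y)^+\rangle_x\le\alpha R\ \ \forall x.
\end{equation}
It holds initially, since $e_i(0)=r_i\in[0,1]$. The second condition implies $U\le V^\pi\le V^*$. The third implies $Y\ge V^*-R$, by Lemma \ref{lem:occ}.

Fix a phase which starts with (\ref{eq:inv}). For a call of this phase, let $h$, $Y$ and $\cC$ be its inputs and $Z$ its output. Let $U_{\rm in}$ and $U_{\rm out}$ be the values of $U$ when it begins and ends, and put $X=U_{\rm out}-Y$. The next lemma shows that all lower bounds are valid and that the iterates increase.

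\begin{lemma}\label{lem:mono}
The second condition of (\ref{eq:inv}) holds throughout the phase. Every call satisfies $V^*-R\le Y\le U_{\rm in}$, has $\ell\le q_i(Y)$ for all $(i,\ell)\in\cC$, and returns $Z$ with
\begin{equation}\label{eq:sandwich}
\tfrac12(Y+U_{\rm in})\le Z\le U_{\rm out}.
\end{equation}
In particular, $0=D_0\le D_1\le\cdots\le D_c\le X\le R$ when $h\ge1$.
\end{lemma}
\begin{proof}
The conditions on the inputs hold at the root. We show by induction on $h$ that a call with such inputs passes them to its children, preserves the condition on $U$, and satisfies (\ref{eq:sandwich}).

If $h=0$, then $U$ only increases, and each new value satisfies $\ell\le q_i(Y)\le q_i(U)$. The condition on $U$ is thus preserved, and $Z=U_{\rm out}$.

Let $h\ge1$. By (\ref{eq:sandwich}) for the earlier children, $Y\le Z_{k-1}\le U\le V^*$ before child $k$. All vectors between $V^*-R$ and $V^*$ have span at most $H+R\le w-1$. The estimates therefore have the prescribed ranges and satisfy (\ref{eq:mp}). By Lemma \ref{lem:inc} and (\ref{eq:lcb}), the entries made in lines \ref{line:inherit} and \ref{line:new} are at most $q_i(Z_{k-1})$, as required.

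From $Z_k\ge(Z_{k-1}+U_{\rm in})/2$ we get $D_k\ge(1-2^{-k})(U_{\rm in}-Y)$. Since $7x/8\le\psi(x)\le x$,
\begin{equation*}
\tfrac78(1-\omega-1/g)(U_{\rm in}-Y)\le Z-Y\le D_c\le X,
\end{equation*}
which gives (\ref{eq:sandwich}).
\end{proof}

For a call with $h\ge1$, write $\bar\chi_i=\sum_kp_k\chi_i(D_k)$. As $p_k$ is decreasing and $D_0=0$, we also have $\sum_kp_k\chi_i(D_{k-1})\le\bar\chi_i$. The following lemma transfers bounds from the children to the output.

\begin{lemma}\label{lem:avg}
Fix a pair $i$ and $d\in\mathbb R$, and let $x_k=(e_i(Z_k)-d)^+$. If $x_k\le x_{k-1}/4+y_k$ for $1\le k\le c$, then
\begin{equation*}
e_i(Z)-d\le\tfrac14x_0+\tfrac43\sum_kp_ky_k-2\lambda\bar\chi_i+\nu.
\end{equation*}
\end{lemma}
\begin{proof}
We have $\sum_kp_kx_{k-1}\le x_0/g+\sum_kp_kx_k$. The hypothesis then gives $\sum_kp_kx_k\le x_0/(3g)+\frac43\sum_kp_ky_k$. Now $Z=\omega Y+\sum_kp_k(Y+\psi(D_k))$ and $e_i$ is affine. By Lemma \ref{lem:bend},
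\begin{equation*}
e_i(Z)-d\le\sum_kp_kx_k+\big(\tfrac18+\omega\big)x_0-2\lambda\bar\chi_i+\nu.
\end{equation*}
Finally, $\frac1{3g}+\frac18+\omega\le\frac14$.
\end{proof}

We now bound the residuals of the cached pairs.

\begin{lemma}\label{lem:cached}
In a call of height $h$, let $(i,\ell)\in\cC$ and $d=q_i(Y)-\ell\ge0$. For every $t\ge P_iX$,
\begin{equation*}
e_i(Z)-d\le\tfrac14\big(e_i(Y)-d\big)^++b^{-h}P_iX+\tfrac1{20}b^{-h-1}t+2P_i[X;X>t]+4^h\nu.
\end{equation*}
\end{lemma}
\begin{proof}
We use induction on $h$. If $h=0$, then $Z(s_i)\ge\ell$ and $Z=Y+X$, so $e_i(Z)\le d+P_iX$.

Let $h\ge1$. Let $U_k$ be the value of $U$ after child $k$, and put $X_k=U_k-Z_{k-1}\le X$. For $k<c$, (\ref{eq:sandwich}) gives $U_k\le2Z_{k+1}-Z_k$, and hence $X_k\le2(Z_{k+1}-Z_{k-1})$. Consequently, for $j\le c$,
\begin{equation}\label{eq:Xk}
X_k\le2D_j\ \ (k<j),\qquad\sum_{k<j}X_k\le4D_j,\qquad\sum_{k\le c}X_k\le5X.
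\end{equation}
The entry passed to child $k$ falls short of $q_i(Z_{k-1})$ by $d+d_k$. By Lemma \ref{lem:inc} and (\ref{eq:facts}),
\begin{equation*}
0\le d_k\le\lambda\chi_i(D_{k-1})+P_i[X;X>t]+b^{-h-1}(t+\nu)/\iota.
\end{equation*}
Write $m=P_iX$ and $M_k=P_i[X_k;X_k>8m]$. Apply the induction hypothesis to child $k$, with $8m$ in place of $t$. It shows that the hypothesis of Lemma \ref{lem:avg} holds with
\begin{equation*}
y_k=d_k+b^{1-h}P_iX_k+\tfrac25b^{-h}m+2M_k+4^{h-1}\nu.
\end{equation*}
By (\ref{eq:Xk}), $\sum_kp_kP_iX_k\le5m/g$.

It remains to bound the terms $M_k$. If $X_k(s)>8m$ and $k<j$, then $D_j(s)>4m\ge4P_iD_j$. At such a state, $(D_j-P_iD_j)^2/(D_j+P_iD_j)\ge\frac9{20}D_j$. Therefore (\ref{eq:Xk}) gives
\begin{equation*}
\sum_{k<j}M_k\le4P_i[D_j;D_j>4m]\le9\chi_i(D_j).
\end{equation*}
The geometric weights satisfy $(g-1)p_k=\omega+\sum_{k<j\le c}p_j$. Hence
\begin{equation*}
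(g-1)\sum_kp_kM_k=\sum_jp_j\sum_{k<j}M_k+\omega\sum_kM_k\le9\bar\chi_i+5\omega R\le9\bar\chi_i+5\nu.
\end{equation*}
Since $g=b\iota^2$ and $18/(g-1)\le\lambda/2$, we obtain
\begin{equation*}
\sum_kp_ky_k\le\tfrac32\lambda\bar\chi_i+P_i[X;X>t]+\frac{b^{-h-1}t}\iota+\Big(\frac25+\frac5{\iota^2}\Big)b^{-h}m+\big(4^{h-1}+\tfrac12\big)\nu.
\end{equation*}
In Lemma \ref{lem:avg}, the terms in $\bar\chi_i$ now cancel, and the remaining terms are at most those claimed.
\end{proof}

Say that child $k$ is \emph{bad} for the pair $i$ if $f_k(i)>2\theta_k(i)$. The next lemma applies to every pair, whether or not it is ever cached.

\begin{lemma}\label{lem:few}
In a call of height $h\ge1$, at most $\iota$ children are bad for any given pair.
\end{lemma}
\begin{proof}
We first check that the scans are accurate. Let $\eta=1/(5c)$. By (\ref{eq:mp}) at precision $\eta\xi_h$ and by (\ref{eq:facts}), the estimates of $f_j(i)$ and of $\theta_j(i)$ each have error at most $\eta\theta_j(i)$. If $f_j(i)/\theta_j(i)\in[0,3]$, the estimated ratio has error at most $4\eta/(1-\eta)\le1/c$. If the ratio is outside $[0,3]$, then $u_j(i)$ and its estimate are both $0$ or both $1$. Hence $F_k/2\le\hat F_k\le2F_k$.

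Let $i$ be drawn before child $k$. By (\ref{eq:lcb}) and (\ref{eq:facts}), its new entry has $d\le2\xi_h\sigma_i(Z_{k-1})+\tau_h$. Apply Lemma \ref{lem:cached} to the child with $t=R$. The term $P_i[X_k;X_k>R]$ vanishes, and we get
\begin{equation}\label{eq:drawn}
f_k(i)\le2\xi_h\sigma_i(Z_{k-1})+4\tau_h.
\end{equation}
Since $0\le Z_k-Z_{k-1}\le R$, there is a $G\in\mathcal G$ with $\|G-Z_k\|_\infty\le\tau_h/4$. The residuals at $G$ and at $Z_k$ differ by at most $\tau_h/2$. By (\ref{eq:BG}) and (\ref{eq:drawn}), $B(G)$ contains no drawn pair. As the draw did not fail, $B(G)$ carries at most a fraction $1/(4c)$ of $\hat F_k$, and so at most a fraction $1/c$ of $F_k$.

On the other hand, $u_k(i)>0$ implies $f_k(i)>2\xi_h\sigma_i(Z_{k-1})+6\tau_h$, and hence $i\in B(G)$. Only weights in $B(G)$ can therefore grow, each by a factor of at most $2$. It follows that
\begin{equation*}
\sum_iF_{c+1}(i)\le(1+1/c)^cSA\le3SA.
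\end{equation*}
Every bad child doubles the weight of $i$, so there are at most $\log_2(3SA)\le\iota$ of them.
\end{proof}

\begin{lemma}\label{lem:all}
In a call of height $h$, every pair $i$ satisfies
\begin{equation*}
e_i(Z)\le\tfrac14e_i(Y)^++12\xi_h\sigma_i(Y)+20\tau_h.
\end{equation*}
\end{lemma}
\begin{proof}
We use induction on $h$. If $h=0$, then $e_i(Z)\le q_i(V^*)-Y(s_i)\le V^*(s_i)-Y(s_i)\le R\le\tau_0$.

Let $h\ge1$. Write $\sigma=\sigma_i(Y)$, and let $v_k$ be the standard deviation of $D_k$ under $P_i$. Then $\sigma_i(Z_k)\le\sigma+v_k$ and $v_k^2\le2R\chi_i(D_k)$. By (\ref{eq:facts}),
\begin{equation}\label{eq:vk}
4\xi_hv_k\le12\xi_{h-1}v_k\le\tfrac\lambda2\chi_i(D_k)+144\xi_{h-1}^2R/\lambda\le\tfrac\lambda2\chi_i(D_k)+\tfrac12\tau_h.
\end{equation}
If child $k$ is not bad, then
\begin{equation*}
f_k(i)\le2\theta_k(i)\le8\xi_h\sigma+4\xi_h(v_{k-1}+v_k)+12\tau_h.
\end{equation*}
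If it is bad, the induction hypothesis gives $f_k(i)\le12\xi_{h-1}(\sigma+v_{k-1})+20b\tau_h$. By (\ref{eq:vk}), the hypothesis of Lemma \ref{lem:avg} holds in both cases with $d=0$ and
\begin{equation*}
y_k=\tfrac\lambda2\big[\chi_i(D_{k-1})+\chi_i(D_k)\big]+8\xi_h\sigma+13\tau_h+\mathbf 1\{k\text{ is bad}\}\big(12\sqrt c\,\xi_h\sigma+20b\tau_h\big).
\end{equation*}
By Lemma \ref{lem:few}, the weights $p_k$ of the bad children sum to at most $\iota/g=1/(b\iota)$. Since $\sqrt c\le b$,
\begin{equation*}
\sum_kp_ky_k\le\lambda\bar\chi_i+(8+12/\iota)\xi_h\sigma+(13+20/\iota)\tau_h.
\end{equation*}
Lemma \ref{lem:avg} and $\nu\le\tau_h$ complete the induction.
\end{proof}

We apply Lemma \ref{lem:all} to the root of the phase. By (\ref{eq:inv}), $\langle e(Y)^+\rangle_x\le\alpha R\le1$, so Lemma \ref{lem:occ} gives $\langle\sigma(Y)\rangle_x\le4\sqrt w$. By (\ref{eq:xi}) and the choice of $L$,
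\begin{equation*}
\langle e(Z)^+\rangle_x\le\frac{\alpha R}4+48\xi\sqrt w+20b^{1-L}R\le\frac{\alpha R}4+\frac{48\alpha R}{\sqrt\iota}+\frac{\alpha R}8\le\frac{\alpha R}2.
\end{equation*}
Together with Lemma \ref{lem:mono}, this proves (\ref{eq:inv}) with $Z$ and $R/2$ in place of $Y$ and $R$. At termination $R\le\varepsilon$, and so $V^\pi\ge U\ge Y\ge V^*-\varepsilon$. This proves (\ref{eq:final}).

\section{Proof of Theorem \ref{thm:lb}}\label{app:lb}
Write $S=2^{k+1}$, $T=H/3\ge k+1$ and $\Delta=24\varepsilon\le1/2$. The states are the nodes of a complete binary tree with $2^k$ leaves, together with a waiting state.
\begin{itemize}
\item At an internal node the reward is $0$. Action $1$ leads to the right child, and every other action to the left child.
\item At a leaf the reward is $1$. The system moves to the waiting state with probability $1/T$ and stays otherwise.
\item At the waiting state the reward is $0$. The system moves to the root with probability $1/T$ and stays otherwise.
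\end{itemize}
Call this MDP $\mathcal M_0$. There are $N=2^k(A-1)\ge SA/4$ pairs $i$ which consist of a leaf and an action $a_i\ge2$. For each of them, $\mathcal M_i$ is obtained by lowering the exit probability of $i$ to $(1-\Delta)/T$. These $N$ MDPs form the family. They are unichain because the waiting state is reached under every policy.

Let $T'=T/(1-\Delta)\le2T$. In $\mathcal M_i$, Equation (\ref{eq:dp}) is solved by $\rho^*=T'/(T'+T+k)$ and the following $\phi$. It is $0$ at the waiting state, $(1-\rho^*)T'$ at $s_i$ and $(1-\rho^*)T$ at the other leaves. At an internal node, it is the larger of the values at the children, minus $\rho^*$. Hence $\spn(\phi)\le2T+k\le H$.

Number the internal nodes first, from left to right in the in-order traversal, and then the remaining states. Consider the policy which uses action $1$ at the internal nodes to the left of $s_i$, action $2$ at the other internal nodes, and $a_i$ at all remaining states. It leads from the root to $s_i$ and uses $a_i$ there. Off this path, all actions attain the maximum in (\ref{eq:dp}). This proves the first property.

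Every policy selects a single pair of a leaf and an action when started at the root. In $\mathcal M_i$, a policy which does not select $i$ loses
\begin{equation*}
\frac{T'}{T'+T+k}-\frac T{2T+k}=\frac{(T'-T)(T+k)}{(T'+T+k)(2T+k)}\ge\frac\Delta{12}>\varepsilon.
\end{equation*}
Consider an algorithm which uses at most $n$ samples. Let $n_i$ be its number of samples of $i$, and let $E_i$ be the event that its output selects $i$. The events $E_i$ are disjoint, so some $i$ satisfies $\mathbb E_0n_i/n+\mathbb P_0(E_i)\le2/N\le1/4$ under $\mathcal M_0$. Correctness requires $\mathbb P_i(E_i)\ge2/3$. By Pinsker's inequality and the chain rule for relative entropy,
\begin{equation*}
\frac29\le\mathbb E_0n_i\cdot\operatorname{kl}\Big(\frac1T,\frac{1-\Delta}T\Big)\le\frac{2n}N\cdot\frac{4\Delta^2}T,
\end{equation*}
where we used $\operatorname{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ for Bernoulli distributions. Thus $n\ge NT/(36\Delta^2)=\Omega(SAH/\varepsilon^2)$.

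\end{document}
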